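# Efficient Autonomous Cross-Domain Transfer Is Cryptographically Hard in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong agent can share knowledge between task domains by keeping a repository of $k$ policy components in $\mathbb R^d$ and learning one projection of it for each domain. Methods of this kind aim to be efficient and autonomous, and to learn a new domain from fewer tasks than they would need without the repository. Existing stability guarantees leave open whether these aims are compatible.

We show that in general they are not, assuming that learning with errors (LWE) in dimension $N$ is $2^{N^\beta}$-hard for some $\beta>1/2$. We construct a source domain and a target domain that differ only by a permutation of $d=k^{o(1)}$ coordinates. The source is fully known, and each target policy is revealed without noise after one attempt. An agent with unlimited time fails on $k^{o(1)}$ target tasks in its lifetime. Every polynomial-time autonomous agent fails on $k^{1-o(1)}$ in expectation, and this exponent is optimal. Up to a negligible error, the best polynomial-time learning curve equals that of an agent that never sees the source. For general sparse codes and coordinate projections, we show that hard instances exist if and only if one-way functions exist.

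## 1 Introduction

Experience is expensive in reinforcement learning (RL), so an agent entering a new domain should reuse what it has learned elsewhere. When the domains have different states and actions, reuse requires a mapping between them. Early methods obtained this mapping from a person or from a costly search [Taylor *et al.*, 2007; 2008].

Bou Ammar *et al.* [2015] proposed to avoid both costs. Their agent writes each policy as $\theta=\Psi Ls$, where $L$ is a shared repository, $\Psi$ is a projection for the domain, and $s$ is a sparse code for the task. They give stability guarantees for their online updates and report faster learning in a novel domain. The natural improvement would be a guarantee of transfer: whenever the model holds, some efficient autonomous agent should save tasks by knowing $L$.

We rule out such a guarantee under a subexponential LWE assumption, even when every code selects one column and $\Psi$ is a permutation matrix. For one-column codes, the expected number of tasks on which the agent's first episode fails is bounded as follows.

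| Agent | Failures | Scope |
|---|---|---|
| Efficient, told the code of each past task | at most $d$ | every instance |
| Autonomous, with unlimited time | $O(d\log k)$ | every instance |
| Efficient, ignoring $L$ | at most $k$ | every instance |
| **Efficient and autonomous, using $L$** | **at least $k^{1-o(1)}$** | our instances, with $d=k^{o(1)}$, under LWE |

The first three rows are elementary, and the last is our main result. Under the same assumption we show that (1) the repository adds only a negligible amount to the best efficient learning curve, at every number of tasks, (2) for $k^{1-o(1)}$ tasks an efficient agent cannot distinguish a perfect repository from one that no linear map fits with one-column codes, and (3) with codes of polylogarithmic sparsity, polynomially many rollouts on a new task almost never earn a reward during the first $k^{1-o(1)}$ tasks. We also show that some cryptographic assumption is necessary.

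These results concern constructed domains with $k\gg d$, the regime in which the table offers the largest savings. They do not contradict experiments on particular control systems.

## 2 Background on Repositories and Hardness Assumptions

In the model of Bou Ammar *et al.* [2015], the repository is a matrix $L\in\mathbb R^{d\times k}$. A domain with $m$ policy parameters has a projection $\Psi\in\mathbb R^{m\times d}$, and a task with code $s$ has optimal parameters $\Psi Ls$. The learner must infer both the projection and the codes.

Our main results use the LWE problem of Regev [2009], with polynomial modulus and Gaussian noise.

**Assumption 1.** *There is a constant $\beta\in(1/2,1)$ such that the following holds for all large $N$, with $q=N^5$. Let $x,a_1,a_2,\ldots$ be uniform in $\mathbb Z_q^N$ and let $e_i\sim\mathcal N(0,N^2)$, all independently. No circuit of size $2^{N^\beta}$ distinguishes the pairs*
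$$(a_i,\ \langle a_i,x\rangle+e_i \bmod q)$$
*from pairs $(a_i,v_i)$ with independent uniform $v_i\in\mathbb R/q\mathbb Z$, with advantage greater than $2^{-N^\beta}$.*

Real numbers are given to $N^2$ binary places. The best known attacks on LWE with such parameters take time $2^{\Omega(N)}$; see Bangachev *et al.* [2024] for a discussion.

Section 7 uses two facts about one-way functions, with security against polynomial-size circuits.

- If they exist, then there are pseudorandom functions $F_x:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with keys $x\in\{0,1\}^\lambda$ [Goldreich *et al.*, 1986; Håstad *et al.*, 1999].
- If they do not exist, then every polynomial-size circuit family $f_\lambda$ has *distributional inverters* [Impagliazzo & Luby, 1989]. That is, for every polynomial $p$, some polynomial-size family maps $f_\lambda(r)$ to $r'$ so that, for infinitely many $\lambda$, the pair $(r',f_\lambda(r))$ is within total variation distance $1/p(\lambda)$ of $(r,f_\lambda(r))$. Here $r$ is uniform.

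## 3 Related Work on Hidden Correspondences

Transfer across a linear map can be provably useful when the domains can be paired. Mahajan *et al.* [2026], for example, obtain sample savings by relating the expected features of the same action sequences in both domains. In our instances the actions are relabelled too.

Without pairing, the problem becomes one of alignment. Niu *et al.* [2026] efficiently match two complete Gaussian point sets across an unknown rotation when the correlation is a large enough constant, and give low-degree evidence for the limits of their method. Abram *et al.* [2023] conjecture that a relabelled random induced subgraph of a known random graph is pseudorandom. Bogdanov *et al.* [2024] prove this for low-degree tests, for subgraph sizes up to any fixed power below one of the number of vertices. Our bound also reaches exponent one. It applies to every polynomial-time algorithm under a standard assumption, although our repository is constructed rather than typical.

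Two lines of work are closest to ours. O'Donnell *et al.* [2014] use the gadgets of Cai *et al.* [1992] to show that isomorphism of *corrupted* graphs is hard under Feige's random 3XOR hypothesis. Boyle *et al.* [2019] construct *permuted puzzles*, which are distributions that become indistinguishable after one secret permutation of the coordinates. Our setting adds the requirements that the copy is exact, that the whole support is written out as part of the input, and that hardness lasts for almost as many samples as the support has points. We know of no earlier reduction that meets these requirements together. Gaps between efficient and unrestricted sample complexity are known for other learning problems [Decatur *et al.*, 1999; Daniely *et al.*, 2013].

We borrow three tools. Our gadget is a weighted version over $\mathbb Z_q$ of the gadget of Cai *et al.* We make dense equations sparse by the block encoding described by Bangachev *et al.* [2024, Section 2.3]. We split one Gaussian observation into many by sufficiency of the sample mean, as in the cloning of Brennan *et al.* [2018]. The new step is to place the LWE error in the *choice of task*, which allows the two domains to be exactly isomorphic.

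## 4 Problem Definition

The $m$ coordinates of a domain are partitioned into groups, each of which is either *shown* or *hidden*. A *task* is a vector $\theta\in\{0,1\}^m$ with exactly one 1 in each group. Its restriction to the shown groups is its *cue*.

Each task defines a deterministic episodic MDP. The initial state is the cue. The agent selects one coordinate from each group in turn, and the state records its selections. The only reward comes at the end, and is 1 if every selected coordinate is in the support of $\theta$ and 0 otherwise. When policies are parameterized by one selection probability per coordinate, $\theta$ is the unique optimal parameter vector.

An *instance* consists of a rational repository $L$, a projection $\Psi$, a sparsity $h$, and a distribution $\rho$ over *codes*, which are vectors in $\{0,1\}^k$ with at most $h$ ones. For every $s$ in the support of $\rho$, the vector $\Psi Ls$ must be a task. We also require *unambiguity*: if $s$ is in this support and $s'$ is any code for which $\Psi Ls'$ has the same cue, then $\Psi Ls'=\Psi Ls$. Thus $L$, $\Psi$ and the cue determine the optimal policy.

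In each round an independent task arrives. The agent runs one episode and is then told $\theta$. This feedback determines the MDP, so it includes everything that further rollouts could reveal. We write $J(n)$ for the expected return after $n$ earlier tasks. The *regret* over $T$ rounds is $\sum_{n=0}^{T-1}(1-J(n))$.

An *ensemble* is a sequence of distributions over instances with $k\to\infty$ and $m\le d\le k$, in which consecutive values of $k$ are polynomially related. The dimensions, groups and sparsity are fixed at each size. Instances and tasks must be samplable by circuits of size $\operatorname{poly}(k)$. Agents know the ensemble, and expectations include the draw of the instance.

An agent is *autonomous* if it receives $L$ but neither $\Psi$ nor the codes of its tasks. It is *target-only* if it receives only the target tasks. It is *efficient* if its computation through round $n+1$ has randomized circuits of size $\operatorname{poly}(k,n)$.

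## 5 A Relabelled Domain That Resists Transfer

Fix $\gamma\in(1/2,\beta)$, let $N$ be a large power of four, and set
$$w=\sqrt N,\qquad M=2^{\lceil N^\gamma\rceil},\qquad q=N^5,\qquad \Delta=N^4,\qquad B=N^3 .$$
Write $\lfloor\cdot\rceil$ for rounding to the nearest integer. Let $\chi$ be a symmetric distribution with support $\{-B,\ldots,B\}$ and probabilities that are multiples of $2^{-3N}$. We choose it within total variation distance $2^{-2N}$ of $\lfloor G\rceil$, where $G\sim\mathcal N(0,N^4)$. This is possible because $\Pr(|G|>B)\le 2e^{-N^2/2}$.

### 5.1 The Source Domain

There are three kinds of groups:

- $\log_2M$ shown groups of size two, which spell an *index* $i\in[M]$;
- $w$ shown groups, of which the $j$th has coordinates $(j,v,z)$ for $v\in\mathbb Z_q^w$ and $z\in\mathbb Z_q$;
- one hidden group, which holds an *answer* $y\in\mathbb Z_N$.

Let $A\in\mathbb Z_q^{M\times N}$, and split its $i$th row $a_i$ into pieces $a_{i1},\ldots,a_{iw}\in\mathbb Z_q^w$. For $u\in\mathbb Z_q^w$, let $\ell(i,u,y)$ be the task with index $i$, answer $y$, and ones at the coordinates $(j,a_{ij},u_j)$.

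For $c\in\mathbb Z_q^M$, define a task distribution $\mathcal D(A,c)$ as follows. Draw $i$ and $y$ uniformly and $g\sim\chi$, independently. Then output $\ell(i,u,y)$, where $u$ is uniform subject to
$$\sum_{j=1}^w u_j=c_i+y\Delta+g \pmod q. \tag{1}$$
The term $y\Delta$ is well defined because $q=N\Delta$. Since $2B<\Delta$, the cue of a task in the support determines its answer.

The source is $\mathcal D(A,c)$ for uniform $A$ and $c$. The columns of $L$ are all the tasks in its support, and $\rho$ selects each column with its probability under $\mathcal D(A,c)$. Thus $h=1$ and
$$d=2\log_2M+wq^{w+1}+N,\qquad k=MN(2B+1)q^{w-1}.$$
Both $\log d$ and $\log(k/M)$ are $O(\sqrt N\log N)=o(N^\gamma)$. Therefore
$$d=k^{o(1)},\qquad M=k^{1-o(1)},\qquad N=\operatorname{polylog}k. \tag{2}$$

### 5.2 The Target Domain

Draw an independent uniform $x\in\mathbb Z_q^N$, with pieces $x_1,\ldots,x_w$. Let $\Psi_x$ be the coordinate permutation
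$$(j,v,z)\longmapsto(j,v,z+\langle v,x_j\rangle),$$
which fixes the index and answer coordinates. On a task with index $i$, it adds $\langle a_i,x\rangle$ to the left side of Equation 1. Hence it carries the source exactly onto
$$\mathcal D(A,c+Ax),$$
which is the target. The resulting instance $(L,\Psi_x,\rho)$ is unambiguous.

We give autonomous agents $A$ and $c$, so they know $\rho$ as well as $L$. They can therefore simulate any polynomial amount of experience in the source, or in independently relabelled copies of it. Our bounds cover every representation that can be built from this experience in polynomial time, including that of Bou Ammar *et al.* [2015].

The idea behind the construction is as follows. A single target task with index $i$ locates $c_i+\langle a_i,x\rangle$ well enough to solve every later task with that index. To reach other indices, the agent would like to solve for $x$. But a few tasks per index give it only approximate linear equations.

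## 6 Theoretical Guarantees

We first show what an agent can attain if it gives up transfer, autonomy or efficiency. We then give the reduction from LWE and its consequences. Statements about the construction are for sufficiently large $N$.

### 6.1 Upper Bounds for Every Instance

**Proposition 1.** *On every instance, and over any number of rounds:*

1. *if $h=1$, an efficient target-only agent fails at most $k$ times;*
2. *if $h=1$, an efficient agent that knows $L$ and is told each code after its round fails at most $d$ times;*
3. *an autonomous agent with unlimited time fails at most $4d\ln(2K)$ times, where $K=(k+1)^h$.*

*Proof.* For part 1, store past tasks and look them up by cue. By unambiguity, each distinct task causes at most one failure.

For part 2, the agent knows $\Psi$ on the span $U$ of the past columns. It searches for a column $\ell\in U$ whose image has the current cue, and plays $\Psi\ell$. It can fail only if the current column is outside $U$, and then $\dim U$ increases.

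For part 3 we use weighted majority with splitting hypotheses [Littlestone & Warmuth, 1994; Auer & Long, 1999]. There are at most $K$ vectors $Ls$ with $s$ a code; call them *candidates*. A hypothesis is a linear map $f$ from a subspace $U_f\subseteq\mathbb R^d$ to $\mathbb R^m$. We begin with the map on $\{0\}$, with weight 1.

In each round, $f$ votes for some task $f(z)$ that has the current cue, where $z\in U_f$ is a candidate. It abstains if there is none. The agent plays a task with the largest vote. After a failure on $\theta$, each $f$ that did not vote for $\theta$ is replaced by its linear extensions $z\mapsto\theta$, one for each candidate $z\notin U_f$. Each extension receives a fraction $1/(2K)$ of the weight of $f$.

At a failure, at most half of the weight voted for $\theta$, so at most $3/4$ of the total weight remains. Now consider a hypothesis that is a restriction of $\Psi$. If its domain contains the true candidate, it votes for $\theta$ by unambiguity. So whenever it is replaced, one of its extensions is a restriction of $\Psi$ to a larger subspace. This can happen at most $d$ times. After $E$ failures we therefore have $(2K)^{-d}\le(3/4)^E$, which gives the bound. □

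### 6.2 Related and Unrelated Domains Look Alike

In the *related* experiment, an observer receives $A$, $c$ and $n$ tasks from $\mathcal D(A,c+Ax)$. In the *unrelated* experiment, the tasks come from $\mathcal D(A,c')$, where $c'$ is uniform and independent of $(A,c)$. Put
$$\delta=2\cdot2^{-N^\beta}=k^{-\omega(1)}.$$

**Proposition 2.** *Under Assumption 1, for every $n\le MN$, circuits of size $\operatorname{poly}(k)$ distinguish the two experiments with advantage at most $\delta$.*

*Proof.* Let $R=N^2$. Given a challenge $(a_i,v_i)_{i\le M}$, we form $A$ from the rows $a_i$ and draw $c$ uniformly. For each $i$, we draw independent $\xi_{i1},\ldots,\xi_{iR}\sim\mathcal N(0,N^4)$, let $\bar\xi_i$ be their mean, and set
$$z_{ir}=\left\lfloor c_i+v_i+\xi_{ir}-\bar\xi_i\right\rceil\in\mathbb Z_q. \tag{3}$$
To generate a task, we draw $i$ and $y$ uniformly. If this is the $r$th occurrence of $i$, we output $\ell(i,u,y)$ with $u$ uniform subject to $\sum_ju_j=z_{ir}+y\Delta$. We abort if $r>R$, which has probability at most
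$$M\binom nR M^{-R}\le M(e/N)^{N^2}\le2^{-N}.$$

*The LWE case.* Suppose that $v_i=\langle a_i,x\rangle+e_i$, and let $G_{ir}=e_i+\xi_{ir}-\bar\xi_i$. These variables are centered, jointly Gaussian, and independent across $i$. Moreover,
$$\operatorname{Cov}(G_{ir},G_{ir'})=N^2+N^4\left(\mathbf 1_{r=r'}-\frac1R\right)=N^4\,\mathbf 1_{r=r'} .$$
So all the $G_{ir}$ are independent $\mathcal N(0,N^4)$ variables, and they are independent of $(A,c,x)$. Rounding commutes with integer shifts, so
$$z_{ir}=c_i+\langle a_i,x\rangle+\lfloor G_{ir}\rceil .$$
Replacing the rounded Gaussians by draws from $\chi$ costs at most $MR\,2^{-2N}\le2^{-N}$ in total variation. Apart from aborts, the result is the related experiment.

*The uniform case.* Let $f$ be uniform in $\mathbb Z_q$, and let $e\sim\mathcal N(0,N^2)$ be independent of it. By Poisson summation, $f+e\bmod q$ has density
$$\frac1q\Big(1+2\sum_{l\ge1}\exp(-2\pi^2N^2l^2)\cos(2\pi lv)\Big).$$
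This law is within $\exp(-N^2)$ of uniform. At a total cost of $M\exp(-N^2)\le2^{-N}$, we may therefore write $v_i=f_i+e_i$ with independent copies of $(f,e)$. The preceding calculation gives $z_{ir}=c_i+f_i+\lfloor G_{ir}\rceil$. The vector $c'=(c_i+f_i)_i$ is uniform and independent of $(A,c)$. After the same replacement by $\chi$, we obtain the unrelated experiment.

Finite precision affects Equation 3 only if some $G_{ir}$ lies within $O(2^{-N^2})$ of a half-integer, which has probability at most $2^{-N}$. Both simulations thus have error $O(2^{-N})$. Together with the distinguisher, they have size $\operatorname{poly}(k)=2^{O(N^\gamma)}<2^{N^\beta}$. The advantage is therefore at most $2^{-N^\beta}+O(2^{-N})\le\delta$. □

The range of $n$ is optimal up to a polylogarithmic factor. After $MN^8$ tasks, with high probability every index has occurred at least $N^8/2$ times. For each index, lift the values $\sum_ju_j-y\Delta$ to integers within $2B$ of the first one, average them, and round. By Hoeffding's inequality, this recovers $c_i+\langle a_i,x\rangle$ except with probability $2e^{-N^2/16}$. Linear algebra modulo $q$ then yields a valid mapping. By that time, as we show next, the agent has no use for it.

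### 6.3 The Exact Learning Curve

Define
$$V(n)=1-\Big(1-\frac1N\Big)\Big(1-\frac1M\Big)^n .$$

**Proposition 3 (main result).** *On the ensemble of Section 5:*

1. *an efficient target-only agent attains $J(n)=V(n)$ for all $n$, and no target-only agent does better;*
2. *under Assumption 1, every efficient autonomous agent has $J(n)\le V(n)+\delta$ for all $n$;*
3. *under Assumption 1, every efficient autonomous agent has regret at least $(1-o(1))M=k^{1-o(1)}$ over $MN$ rounds, while an autonomous agent with unlimited time has lifetime regret $k^{o(1)}$.*

*Proof.* The target-only agent copies the cue, so it only needs the answer. For each index that it has seen, it stores the value $\sum_ju_j-y\Delta$ from one past task. Suppose that a new task $\ell(i,\tilde u,\tilde y)$ has this index. Subtracting the stored value from $\sum_j\tilde u_j$ gives $\tilde y\Delta+\tilde g-g$. Since $|\tilde g-g|\le2B<\Delta/2$, this determines $\tilde y$. On an unseen index the agent guesses uniformly. An index is unseen with probability $(1-1/M)^n$, so the return is $V(n)$.

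Now consider any agent, with unlimited time, in the unrelated experiment. Suppose that the new index $i$ is unseen. Then $c'_i$ is uniform and independent of $A$, $c$, the past tasks, and the new pair $(y,g)$. By Equation 1, the new $u$ is uniform and independent of all of these. The answer is therefore uniform given the agent's information, and it succeeds with probability at most $1/N$. Its overall return is at most $V(n)$.

In the related experiment, $c+Ax$ is uniform and independent of $A$. The tasks alone thus have the same law in both experiments, which completes part 1.

For part 2 with $n<MN$, take $n+1$ tasks from either experiment. Run the agent on the first $n$, give it the cue of the last, and report whether it succeeds. This test has size $\operatorname{poly}(k)$, so Proposition 2 gives $J(n)\le V(n)+\delta$. For $n\ge MN$ the bound holds because $V(n)\ge1-e^{-N}\ge1-\delta$.

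Summing over $n<MN$ shows that the regret is at least
$$(1-1/N)(1-e^{-N})M-MN\delta=(1-o(1))M.$$
Proposition 1 and Equation 2 complete part 3. □

### 6.4 Relatedness Cannot Be Tested

An agent might hope at least to recognize a domain to which its knowledge applies. Say that $\Phi\in\mathbb R^{d\times d}$ *fits* a task $\theta$ if $\|\theta-\Phi\ell\|_\infty<1/2$ for some column $\ell$ of $L$. In the related experiment, $\Psi_x$ fits every task with zero error.

**Proposition 4.** *In the unrelated experiment, with probability $1-o(1)$, every $\Phi\in\mathbb R^{d\times d}$ fits a set of tasks of probability at most $1/N$. With unlimited time, $k^{o(1)}$ tasks suffice to distinguish the two experiments with advantage $1-o(1)$.*

*Proof.* Fix $A$ and $c$. Let $S_\Phi$ be the set of vectors obtained by thresholding the columns of $\Phi L$ at $1/2$. It has at most $k$ elements and contains every task that $\Phi$ fits. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma applied to each row of $\Phi$, there are at most $(k+1)^{d(d+1)}$ distinct sets $S_\Phi$.

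Fix one such set $S$. Averaged over $c'$, a task is uniform among the $MNq^w$ vectors $\ell(i,u,y)$. The expected probability of $S$ is therefore at most
$$\frac{k}{MNq^w}=\frac{2B+1}{q}\le\frac1{2N}.$$
The probability of $S$ is an average of $M$ independent variables in $[0,1]$, one for each $c'_i$. By Hoeffding's inequality, it exceeds $1/N$ with probability at most $\exp(-M/(2N^2))$. A union bound and Equation 2 prove the first claim.

For the second, draw $n=\lceil d(d+1)\ln(k+1)\rceil$ tasks, and answer "related" if some $S_\Phi$ contains all of them. This test always accepts in the related experiment. In the unrelated one, it accepts with probability at most $o(1)+(e/N)^n$. □

By Proposition 2, under Assumption 1, an efficient test has negligible advantage on the same question even after $k^{1-o(1)}$ tasks.

### 6.5 Further Rollouts Do Not Help

So far, an agent that fails could find the answer in $N$ episodes. We remove this possibility by lengthening the tasks. In the *concatenated* ensemble, a task consists of $N$ independent tasks from the same target domain, placed side by side with a single final reward. The repository is $I_N\otimes L$ and the projection is the permutation $I_N\otimes\Psi_x$. The sparsity is $h=N$.

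A code with a valid cue must select exactly one column in each copy, so these instances are unambiguous. By Proposition 1, an autonomous agent with unlimited time still has regret $k^{o(1)}$.

**Proposition 5.** *Under Assumption 1, let $n+1\le M/(2N)$, and allow an efficient autonomous agent $\operatorname{poly}(k)$ episodes on task $n+1$ of the concatenated ensemble before its policy is revealed. The probability that it receives any reward on this task is $k^{-\omega(1)}$. In contrast, an efficient target-only agent has $J(n)\ge1-1/N$ once $n\ge 2M(\ln N)/N$.*

*Proof.* The whole interaction can be simulated from $(n+1)N\le M/2$ original tasks. At a cost of $\delta$, we may therefore work in the unrelated experiment.

Let $F$ be the number of distinct indices that occur in the new task and in no earlier task. For such an index $i$ and any $z\in\mathbb Z_N$, subtract $z\Delta$ from $c'_i$ and add $z$ to every answer with index $i$. This preserves the joint law and changes neither $(A,c)$, the past tasks, nor the cue. Given this information, the law of the answer vector is thus invariant under a free action of $\mathbb Z_N^F$. Any one guess is correct with probability at most $N^{-F}$.

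Each of the $N$ parts of the new task brings a previously unused index with conditional probability at least $1/2$. Hence
$$\mathbb E\,N^{-F}\le\Big(\frac{1+1/N}{2}\Big)^N\le3\cdot2^{-N}.$$
Fix the agent's random bits. Until its first success, all rewards are zero, so its guesses form a list determined by the information above. With $Q=\operatorname{poly}(k)$ episodes, it succeeds in the related experiment with probability at most $3Q\,2^{-N}+\delta=k^{-\omega(1)}$.

Finally, the target-only agent of Proposition 3, applied to each part, fails with probability at most $Ne^{-nN/M}$. □

## 7 The Role of One-Way Functions

Call an ensemble a *coordinate ensemble* if every row of $\Psi$ is a standard basis vector. Such a projection may delete coordinates as well as permute them. For this class, with general sparse codes, we can identify the exact assumption needed for hardness. Unlike in Section 5, the code distribution below depends on $\Psi$ and is not given to the agent.

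**Proposition 6.** *The following are equivalent.*

1. *One-way functions exist.*
2. *For every $\varepsilon>0$ there is a coordinate ensemble with $d,h\le k^\varepsilon$, whose tasks are uniform over $M=(1-o(1))k$ vectors, with the following properties. An efficient agent that knows $L$ and $\Psi$ never fails. Every efficient autonomous agent has*
$$J(n)\le1-(1-1/M)^n+k^{-\omega(1)}\quad\text{for all }n,$$
*even if it is also given an arbitrary polynomial-length function of $L$.*
3. *There are a coordinate ensemble and a polynomial $T(k)$ such that every efficient autonomous agent has regret greater than $d\ln d+1$ over $T$ rounds, for all large $k$.*

The curve in statement 2 is attained, up to its error term, by memorizing past tasks.

*Proof.* (1 ⇒ 2) Let $F_x$ be a pseudorandom function with parameter $\lambda$. Let $M=2^{\lceil C\log_2\lambda\rceil}$ for a large constant $C$, and draw $\tau_1,\ldots,\tau_M$ uniformly from $\{0,1\}^\lambda$. Fix a circuit with fan-in two that computes $\tau\oplus F_x(i)$ from $(x,i,\tau)$. Its size is bounded by a polynomial in $\lambda$ that does not depend on $C$.

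We encode this circuit as an exact cover problem. Its *nodes* are the gates, the $\lambda$ key bits, and one table node. A *state* of a gate is a pair of input values, and a state of a key bit is its value. A state of the table node is an index $i$, in which it supplies $(i,\tau_i)$. Each wire joins one producer to one consumer. The matrix $L$ has one column for each state of each node, with ones at:

- a coordinate belonging to that node;
- $(\omega,v)$ for each outgoing wire $\omega$ on which it sends $v$;
- $(\omega,1-v)$ for each incoming wire $\omega$ on which it reads $v$;
- $(j,v)$, if it is key bit $j$ in state $v$;
- the coordinates spelling $i$, if it is the table node in state $i$;
- the coordinate spelling its output bit, if it is an output gate.

The projection deletes the coordinates $(j,1-x_j)$, where $x$ is a uniform key. Each remaining node, wire or key coordinate is a shown group of size one. The index bits are shown groups of size two, and the output bits are hidden groups of size two.

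For $s\in\{0,1\}^k$, the groups of size one in $\Psi Ls$ all equal 1 exactly when $s$ selects one state per node, the two ends of every wire agree, and the key is $x$. For each index $i$ there is one such $s$, and its hidden part is $\tau_i\oplus F_x(i)$. Let $\rho$ be uniform over these $M$ codes. The instance is unambiguous, and an agent that knows $L$ and $\Psi$ can evaluate the circuit. We have $k=M+\operatorname{poly}(\lambda)$, and the size conditions hold when $C$ is large enough.

Now fix the table, and hard-wire $L$ and the given function of $L$ into a distinguisher. Neither depends on $x$. For $n\le M\lambda$, replacing $F_x$ by a random function changes $J(n)$ negligibly. After this replacement, the agent succeeds on an unseen index with probability at most $2^{-\lambda}$, which gives the bound. For $n>M\lambda$ the bound holds because $(1-1/M)^n\le e^{-\lambda}$.

(2 ⇒ 3) Take $\varepsilon=1/2$ and $T=k$. The regret is $\Omega(k)$.

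(3 ⇒ 1) We follow the approach to learning by inversion of Impagliazzo & Levin [1990]. Suppose that one-way functions do not exist. Fix a coordinate ensemble, and round $T$ up to a power of two. Let $f$ use its random input to sample an instance, a uniform $n\in\{0,\ldots,T-1\}$, and $n+1$ tasks. Its output is $n$ together with the view
$$W_n=(L,\theta_1,\ldots,\theta_n,\text{ cue of }\theta_{n+1}).$$
The agent applies a distributional inverter with error $1/T$ to this output. It plays the last task generated by the returned input.

With an exact inverter, its guess would be an independent sample from the conditional law $P$ of $\theta_{n+1}$ given $W_n$. The failure probability would be $\sum_\theta P(\theta)(1-P(\theta))\le H(P)$, with entropy in nats. By unambiguity, $W_n$ and $\Psi$ determine $\theta_{n+1}$. Since the cue is a function of the task,
$$H(\theta_{n+1}\mid W_n)=I(\Psi;\theta_{n+1}\mid W_n)\le I(\Psi;\theta_{n+1}\mid L,\theta_1,\ldots,\theta_n).$$
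By the chain rule, these terms sum to at most $H(\Psi)\le m\ln d\le d\ln d$. The error of the inverter adds at most 1 to the regret. So an efficient autonomous agent has regret at most $d\ln d+1$ at infinitely many sizes, and statement 3 fails. □

The ensemble of Section 5 is a coordinate ensemble. The lower bound of Proposition 3 therefore itself implies that one-way functions exist.

## 8 Conclusion

Under a subexponential LWE assumption, complete knowledge of a source domain can be worthless to every efficient autonomous agent, even when the target is the same domain with its coordinates renamed. For one-column codes and $d=k^{o(1)}$, the worst-case regret of such agents is $k^{1-o(1)}$, while either unlimited time or paired tasks reduce it to $k^{o(1)}$. A general guarantee of efficient transfer therefore needs structure beyond the factorization $\theta=\Psi Ls$.

Our permutation construction uses a known but nonuniform task distribution, and it limits the processing of the source to polynomial time. Proposition 6 removes both restrictions for more general projections and codes. Whether they can be removed for permutations with one-column codes remains open.
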